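# The Order of Spectral Learning in Kernel Regression and Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral theories of kernel regression predict that a growing training set fits the eigenmodes of the kernel in decreasing order of eigenvalue. We determine how much of this prediction holds for all kernels with a transitive symmetry, a class that includes dot product and stationary kernels. We make no Gaussian assumption and take no high-dimensional limit. For every spectrum, ridge and mode, we find the earliest and the latest sample size at which the mode can be learned, up to absolute constants. The predicted order can be reversed, and what survives is a square law: once a mode is learned from $p$ samples, every mode with a larger eigenvalue is learned from $O(p^2\log p)$ samples. This bound is attained, and on a logarithmic scale it is the only restriction on the order. For the ReLU Neural Tangent Kernel (NTK) on $\mathbb S^{d-1}$ with $d\ge3$, the predicted learning times are correct up to constants. On the circle, the mechanism that reverses the order lets a wide two-layer ReLU network fit linear targets faster than predicted.

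## 1 Introduction

A learning machine with few examples can fit only part of its target, and the part it fits first describes its inductive bias. Bordelon, Canatar and Pehlevan (2020) proposed an answer for kernel regression, and hence for wide networks in the NTK regime (Jacot et al., 2018). In their approximate theory, each new example removes a larger fraction of the error from a mode with a larger eigenvalue. Modes are therefore learned in spectral order, at sample sizes that can be computed from the eigenvalues.

We ask in which orders the modes can actually be learned. More precisely, we fix the spectrum, let the eigenfunctions vary, and ask how early and how late a given mode can arrive.

The answer involves two classical sampling effects that are absent for Gaussian features. Two training points may nearly coincide on a large number of leading modes, as in the birthday problem. Subtracting their labels then exposes a weak mode early. Conversely, a few regions may stay unsampled, as in the coupon collector problem, and hide a strong mode for a long time. We prove that these two effects account for the extremes, whatever the spectrum.

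We obtain the following results.

- We prove a lower bound on the error in each mode that involves only the spectrum. It holds at every sample size and every ridge, including zero (Proposition 1).
- We determine the earliest and latest learning time of every mode of every spectrum, up to absolute constants (Proposition 2).
- We prove the square law and show that its logarithm is needed (Proposition 3). Every order that it permits on a logarithmic scale occurs (Proposition 4).
- For eigenvalues $\lambda_\rho\asymp\rho^{-b}$ and zero ridge, the spectrum fixes the learning times up to constants exactly when $b<2$ (Section 3.1).
- For a linear target on the circle, the two-layer ReLU NTK has error of order $p^{-4}(\log p)^{-2}$, where $p^{-4}$ is predicted. Training only the readout gives at most $p^{-9+o(1)}$, where $p^{-8}$ is predicted (Proposition 5).

### 1.1 Related Work

The theory of Bordelon et al. (2020) builds on a recurrence of Sollich (1999) and was developed further by Canatar et al. (2021). Sollich and Halees (2002) showed that kernels with equal spectra can have different total learning curves. Simon et al. (2023) introduced the *learnability* of a mode, which is the quantity we track. They proved that it grows with the training set and that learnabilities sum to at most $p$. Their formula ordering the modes by eigenvalue uses a Gaussian ansatz. Lavie and Ringel (2024) give upper bounds on a cross-dataset version of learnability.

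The spectral prediction for the test error is proved for concentrated features (Cheng and Montanari, 2024) and for dot product kernels in polynomial high-dimensional limits (Ghorbani et al., 2021; Xiao et al., 2022). Misiakiewicz and Saeed (2024) prove it under general concentration hypotheses on the eigenfunctions, and note that it can fail without them. Li et al. (2023) and Long et al. (2024) study noiseless convergence rates and their saturation. As far as we know, neither the range of possible learning times nor the set of possible orders has been determined before.

Our mode error is also the squared worst-case error of a kernel quadrature rule. Bach (2017) bounds it from above through the effective dimension, and the upper half of our square law is essentially his bound. Lower bounds for a single integral are more delicate (Hinrichs et al., 2021).

Two other ingredients are borrowed. Lemma 1 follows the intrinsic dimension method presented by Tropp (2015). The use of close pairs in a random design is familiar from the estimation of functionals (Robins et al., 2008; Shen et al., 2020). Here ordinary kernel regression exploits such pairs without being designed to.

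## 2 Kernel Regression Learning Times

### 2.1 Notation and Problem Setup

Let $K$ be a continuous positive semidefinite kernel on a compact metric space, with reproducing kernel Hilbert space $\mathcal H$. Inputs $x_1,x_2,\dots$ are independent samples from a probability measure $\mu$ of full support. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\langle\cdot\rangle$ for the average over training sets.

The Mercer decomposition is $K(x,x')=\sum_\rho\lambda_\rho\phi_\rho(x)\phi_\rho(x')$, with $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal $\phi_\rho$. A *mode* is an index with $\lambda_\rho>0$. Finite spectra are padded with zeros.

The student minimizes $\sum_{i\le p}(f(x_i)-f^*(x_i))^2+\lambda\|f\|_{\mathcal H}^2$. For $\lambda=0$ it is the minimum norm interpolant. Let $\mathbf K$ be the Gram matrix, let $\mathbf k(x)_i=K(x,x_i)$, and let $\mathbf G=\mathbf G(p)$ be the integral operator with kernel

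$$G(x,x')=K(x,x')-\mathbf k(x)^\top(\mathbf K+\lambda\mathbf I)^{+}\mathbf k(x').$$

In the eigenbasis this is the matrix $\mathbf G$ of Bordelon et al. (2020). It is also a Gaussian process posterior covariance, and we use three standard facts about it.

**(F1)** Put $\sigma^2(x)=\lambda+G(x,x)$. Adding the point $x$ subtracts $G(\cdot,x)G(x,\cdot)/\sigma^2(x)$ from $G$, with $0/0=0$. Hence $0\preceq\mathbf G(p+1)\preceq\mathbf G(p)\preceq\operatorname{diag}(\lambda_\rho)$. Lowering the eigenvalues of $K$ can only lower $\sigma^2(x)$.

**(F2)** Put $\mathcal E(u)=\|u\|_{\mathcal H}^2+\lambda^{-1}\sum_iu(x_i)^2$, where for $\lambda=0$ the last term forces $u(x_i)=0$. Then $u=\mathbf Gh$ minimizes $\mathcal E(u)-2(h,u)$, and
$$\mathcal E(\mathbf Gh)=(h,\mathbf Gh)=\sup_u\,(h,u)^2/\mathcal E(u).$$

**(F3)** Put $y_i=\phi_\rho(x_i)$ and $\mathbf A=\mathbf K+\lambda\mathbf I-\lambda_\rho yy^\top$. Then
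$$G_{\rho\rho}=\Big(\frac1{\lambda_\rho}+q\Big)^{-1},\qquad q=\sup_{\alpha\in\mathbb R^p}\frac{(\alpha\cdot y)^2}{\alpha^\top\mathbf A\alpha}\in[0,\infty].$$

For the teacher $f^*=\phi_\rho$ the residual is $\mathbf G\phi_\rho/\lambda_\rho$. The student's coefficient on $\phi_\rho$ is therefore $L_p=1-G_{\rho\rho}(p)/\lambda_\rho\in[0,1]$, and the error in that mode is $\langle(1-L_p)^2\rangle$. We define the **learning time** as the first sample size at which more than half of the coefficient is recovered on average:

$$p_\rho=\min\{p:\langle G_{\rho\rho}(p)\rangle<\lambda_\rho/2\}.$$

**The prediction.** For real $s,n>0$ let

$$D(s)=\frac\lambda s+\sum_\gamma\frac{\lambda_\gamma}{\lambda_\gamma+s},\qquad s(n)=\inf\{s>0:D(s)\le n\},\qquad z(n)=n\,s(n).$$

In the notation of Bordelon et al., $z(n)=\lambda+t(n)$. Their Proposition 2 gives the approximation

$$\langle G_{\rho\rho}(p)\rangle\approx\Big(\frac1{\lambda_\rho}+\frac p{z(p)}\Big)^{-1}.\tag{1}$$

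The predicted learning time is thus $\bar p_\rho=D(\lambda_\rho)$. It is nondecreasing in $\rho$, and $\bar p_\rho\ge\rho/2$.

When $s(n)>0$ we have $z(n)=\lambda+\sum_\gamma\lambda_\gamma(1-l_\gamma)$, where the numbers $l_\gamma=\lambda_\gamma/(\lambda_\gamma+s(n))$ lie in $[0,1]$ and sum to at most $n$. When $s(n)=0$, the ridge is zero and the rank is at most $n$. It follows that $z$ is nonincreasing and that, for integer $n$,

$$z(n)\ge\lambda+\sum_{\gamma>n}\lambda_\gamma.\tag{2}$$

**The kernels.** Some homogeneity is needed for any ordering to hold. Suppose the input space has two uncoupled halves, one carrying a single tiny eigenvalue and the other carrying $N$ equal large ones. At zero ridge the tiny mode is learned from $O(1)$ samples, however large $N$ is.

We call $K$ **invariant** if a group of transformations preserving $K$ and $\mu$ acts transitively. Examples are dot product kernels on spheres and stationary kernels on tori and hypercubes, with uniform inputs.

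More generally, let $K_s$ have the eigenfunctions of $K$ and eigenvalues $\lambda_\gamma s/(\lambda_\gamma+s)$. We call $K$ **$B$-balanced** if

$$B^{-1}sD(s)\le\lambda+K_s(x,x)\le B\,sD(s)\quad\text{for all }x\text{ and }s>0.$$

The mean of the middle term is $sD(s)$, and $K_s(x,x)=\sup_uu(x)^2/(\|u\|_{\mathcal H}^2+\|u\|^2/s)$. Invariant kernels are therefore $1$-balanced, as also observed by Long et al. (2024). They remain $c^2$-balanced if $\mu$ is reweighted by a density with values in $[1/c,c]$.

Throughout, $K$ is $B$-balanced. For the mode under study we set $M=1$ if $K$ is invariant, and $M=\sup\phi_\rho^2$ otherwise. **For invariant kernels $B=M=1$, so constants depending on $B$ and $M$ are absolute.**

### 2.2 A Floor under Each Learning Curve

In (1), each of the $p$ samples contributes $1/z(p)$. We replace this total by

$$J(p)=\sum_{j=1}^p\frac1{z(p^2/j)},\qquad\text{with }1/0=\infty.$$

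The intuition is that about $j$ pairs of samples may agree on the leading $p^2/j$ modes. The label difference of such a pair is disturbed only by the remaining modes, whose total weight is at most $z(p^2/j)$. No balanced kernel can do better than this.

**Proposition 1.** *Let $\kappa=\lceil2^{10}BM\rceil$. For every $p\ge1$ and $\lambda\ge0$,*
$$\langle G_{\rho\rho}(p)\rangle\ge\min\Big\{\frac{\lambda_\rho}2,\ \frac1{J(\kappa p)}\Big\}.$$

The proof rests on one observation. If a mode is already half learned, each further sample removes a definite amount of its error. That much error must therefore still be present.

To make this precise, take $n$ samples and let $\sigma_i^2$ be the value of $\sigma^2(x_i)$ computed from the other $n-1$. Put $T_n=\sum_iy_i^2/\sigma_i^2$. If some $\sigma_i$ vanishes, which happens exactly when $\mathbf K+\lambda\mathbf I$ is singular, put $T_n=\infty$. Then for any kernel,

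$$\langle G_{\rho\rho}(p)\rangle\ge\tfrac12\big\langle L_p^2/T_{2p}\big\rangle.\tag{3}$$

*Derivation of (3).* Suppose $T_n<\infty$ and let $w=\lambda_\rho(\mathbf K+\lambda\mathbf I)^{-1}y$, so that $L_n=w\cdot y$. By block inversion, deleting sample $i$ raises $G_{\rho\rho}$ by $\sigma_i^2w_i^2$. By Cauchy–Schwarz, these $n$ increments sum to at least $L_n^2/T_n$. This is also true, trivially, when $T_n=\infty$. Exchangeability gives
$$\langle G_{\rho\rho}(n-1)\rangle-\langle G_{\rho\rho}(n)\rangle\ge n^{-1}\langle L_n^2/T_n\rangle.$$
By (F1), both $L_n$ and $T_n$ are nondecreasing in $n$. Summing over $p<n\le2p$ proves (3). ∎

It remains to bound $T_{2p}$, which is done in Supplementary Information (SI) Section 1.

### 2.3 Earliest and Latest Learning Times

Define two functions of the spectrum and the ridge:

$$p_\rho^-=\min\{p\ge1:\lambda_\rho J(p)\ge1\},\qquad p_\rho^+=\bar p_\rho+\max_{\gamma\le\rho}\ \gamma\log\min\Big\{\gamma,\frac{\lambda_\gamma}{\lambda_\rho}\Big\}.$$

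**Proposition 2.**

*(a) There are constants $c,C>0$, depending only on $B$ and $M$, such that*
$$c\,p_\rho^-\le p_\rho\le C\,p_\rho^+.$$

*(b) There are absolute constants $c,C>0$ with the following property. For every summable spectrum, every $\lambda\ge0$ and every mode $\rho$, there are stationary kernels $K^-$ and $K^+$ on the infinite hypercube with exactly this spectrum such that*
$$p_\rho(K^-)\le C\,p_\rho^-,\qquad p_\rho(K^+)\ge c\,p_\rho^+.$$

Thus, among invariant kernels with a given spectrum, the smallest learning time has order $p_\rho^-$ and the largest has order $p_\rho^+$.

The first inequality in (a) follows from Proposition 1 at $p=p_\rho$, which gives $\lambda_\rho J(\kappa p_\rho)>2$ and hence $p_\rho^-\le\kappa p_\rho$. The second is proved in SI Section 2, and part (b) in SI Section 3. The two extremal kernels differ only in the single eigenfunction $\phi_\rho$.

### 2.4 The Possible Orders of Learning

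The spectral principle says that $\lambda_\gamma\ge\lambda_\rho$ implies $p_\gamma\le p_\rho$. The following statement replaces it.

**Proposition 3 (square law).** *There is a constant $C$, depending only on $B$, such that for every ridge,*
$$\lambda_\gamma\ge\lambda_\rho\quad\Longrightarrow\quad p_\gamma\le C\,p_\rho^2\log(2p_\rho).$$
*Conversely, for every sufficiently large power of two $N$, there is a stationary kernel on a hypercube with modes $\gamma,\rho$ such that $\lambda_\rho/\lambda_\gamma$ is as small as we like and, at zero ridge,*
$$p_\rho=O(\sqrt N),\qquad p_\gamma\ge\tfrac12N\log N.$$

In this example the predicted learning times of both modes have order $N$. No further restriction appears when many modes are considered together.

**Proposition 4.** *Let $t_1,\dots,t_m$ be positive integers with $t_i\le2t_j$ whenever $i<j$. There is a stationary kernel on a hypercube with $m$ distinguished modes, of strictly decreasing eigenvalues, whose learning times at zero ridge satisfy*
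$$2^{t_j-1}<p_{(j)}\le2^{m+5}(t_j+3)\,2^{t_j}.$$

Both propositions are proved in SI Section 4. Together they classify the possible orders. Fix $\theta_1,\dots,\theta_m>0$. Along some sequence of invariant kernels, $m$ modes with decreasing eigenvalues have learning times $N^{\theta_j+o(1)}$ **if and only if**

$$\theta_i\le2\theta_j\quad\text{for all }i<j.$$

Necessity is Proposition 3. For sufficiency, take $t_j=\lceil\theta_j\log_2N\rceil$ in Proposition 4. In particular, every permutation of the spectral order occurs, with polynomial gaps between successive learning times.

## 3 Power Law Spectra and NTK

In this section $\lambda=0$.

### 3.1 When the Spectrum Fixes the Learning Times

Let $\lambda_\rho\asymp\rho^{-b}$ with $b>1$. Then $D(s)\asymp s^{-1/b}$ for small $s$, so $z(n)\asymp n^{1-b}$ and $\bar p_\rho\asymp\rho$. Consequently

$$J(p)\asymp p^{2b-2}\sum_{j\le p}j^{1-b}\asymp\begin{cases}p^b,&b<2,\\p^2\log p,&b=2,\\p^{2b-2},&b>2.\end{cases}\tag{4}$$

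For $\lambda_\rho=e^{-\rho}$ we have $D(s)=\log(1/s)+O(1)$ for small $s$, so $z(n)\asymp ne^{-n}$. Proposition 2 gives the following orders for invariant kernels as $\rho\to\infty$.

| Spectrum | Earliest | Predicted | Latest |
|---|---|---|---|
| $\rho^{-b}$, $1<b<2$ | $\rho$ | $\rho$ | $\rho$ |
| $\rho^{-2}$ | $\rho/\sqrt{\log\rho}$ | $\rho$ | $\rho$ |
| $\rho^{-b}$, $b>2$ | $\rho^{\,b/(2b-2)}$ | $\rho$ | $\rho$ |
| $e^{-\rho}$ | $\sqrt\rho$ | $\rho$ | $\rho\log\rho$ |

For a fully connected ReLU NTK on $\mathbb S^{d-1}$, the nonzero eigenvalues at degree $k$ have order $k^{-d}$ (Bietti and Mairal, 2019; Bietti and Bach, 2021). The multiplicities have order $k^{d-2}$, so $b=d/(d-1)$. For $d\ge3$ this falls in the first row. Each large degree $k$ with nonzero eigenvalue is then learned at $p\asymp k^{d-1}$, with constants depending on $d$ and the depth. For these networks the spectral order is correct up to a constant factor in sample size.

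### 3.2 Two-Layer Networks on the Circle

Close pairs also matter for standard network kernels. Consider an infinitely wide two-layer ReLU network without bias, with uniform inputs on $\mathbb S^1$. In terms of the angle $\theta\in[0,\pi]$ between inputs, training both layers or only the readout gives

$$K_{\rm NTK}=\tfrac1\pi\big[\sin\theta+2(\pi-\theta)\cos\theta\big],\qquad K_{\rm read}=\tfrac1\pi\big[\sin\theta+(\pi-\theta)\cos\theta\big].$$

These kernels have $b=2$ and $b=4$. For a single-mode teacher, Bordelon et al. (2020) predict a total error $E_g=\langle\|f-f^*\|^2\rangle$ of order $p^{-2b}$.

**Proposition 5.** *Let $f^*$ be a nonzero linear function. As $p\to\infty$,*
$$E_g\asymp p^{-4}(\log p)^{-2}\ \text{ for }K_{\rm NTK},\qquad E_g\le p^{-9+o(1)}\ \text{ for }K_{\rm read}.$$

Apart from the linear modes, all modes of these kernels are even. A nearly antipodal pair of inputs therefore acts as a close pair. The NTK attains the floor of Proposition 1, including the logarithm in (4). The proof is in SI Section 5.

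## 4 Conclusion

For invariant kernels, the eigenvalues confine the learning time of each mode to a window, and we have determined both ends of that window up to absolute constants. For slowly decaying power laws the window has bounded ratio, which justifies the spectral principle for ReLU NTKs on spheres with $d\ge3$. In general the principle holds only up to squaring the sample size.

Our constants are not optimized. The kernels that reverse the order polynomially are built for that purpose, and we do not know how large the reversals are for kernels and datasets used in practice.

# Supplementary Information

## SI 1 Proof of the Error Floor

We first show that $\sigma^2$ is rarely small. Fix any training set with at most $2p$ points, and a real $n$ with $s=s(n)>0$.

Let $G_s$ be defined like $G$, with $K_s$ in place of $K$, and put $R=K_s-G_s$. As an operator, $R$ is positive semidefinite, has rank at most $2p$, and has norm at most $s$. Hence $\int R(x,x)\,d\mu\le2ps=2p\,z(n)/n$. By (F1) and balance,
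$$\sigma^2(x)\ge\lambda+G_s(x,x)\ge z(n)/B-R(x,x).$$
Markov's inequality gives

$$\mu\{x:\sigma^2(x)<z(n)/(2B)\}\le4Bp/n.\tag{SI.1}$$

*Proof of Proposition 1.* We may assume that $\langle G_{\rho\rho}(p)\rangle<\lambda_\rho/2$ and $z(\kappa p^2)>0$, since otherwise the claim is immediate. For $1\le j\le p$ put
$$\theta_j=\frac{z(\kappa p^2/j)}{2B},\qquad S=\sum_{j=1}^p\frac1{z(\kappa p^2/j)}.$$
The $\theta_j$ are positive and nondecreasing. For a sample of size $2p$, (SI.1) gives

$$\Big\langle\sum_i\mathbf 1[\sigma_i^2<\theta_j]\Big\rangle\le\frac{8Bj}\kappa,\qquad\Big\langle\sum_iy_i^2\,\mathbf 1[\sigma_i^2<\theta_j]\Big\rangle\le\frac{8BMj}\kappa\le j.\tag{SI.2}$$

The second bound follows from the first when $M=\sup\phi_\rho^2$. For an invariant kernel, the probability of $\sigma_i^2<\theta_j$ given $x_i$ does not depend on $x_i$. Since $\|\phi_\rho\|=1$, the second bound then holds with $M=1$.

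Let $\Omega$ be the event that $\sigma_i^2\ge\theta_1$ for all $i$. By (SI.2) it has probability at least $7/8$. On $\Omega$,
$$\frac1{\sigma_i^2}\le\frac1{\theta_p}+\sum_{j<p}\Big(\frac1{\theta_j}-\frac1{\theta_{j+1}}\Big)\mathbf 1[\sigma_i^2<\theta_{j+1}].$$
Using (SI.2) and $j+1\le2j$, and summing by parts,

$$\langle T_{2p}\mathbf 1_\Omega\rangle\le\frac{2p}{\theta_p}+\sum_{j<p}2j\Big(\frac1{\theta_j}-\frac1{\theta_{j+1}}\Big)=2\sum_{j\le p}\frac1{\theta_j}=4BS.\tag{SI.3}$$

The event $\Omega'=\{T_{2p}\le32BS\}$ therefore has probability at least $3/4$. Since $\langle L_p\rangle>1/2$ and $L_p\le1$, we have $\langle L_p\mathbf 1_{\Omega'}\rangle\ge1/4$, and so $\langle L_p^2\mathbf 1_{\Omega'}\rangle\ge1/16$. By (3),
$$\langle G_{\rho\rho}(p)\rangle\ge\frac1{2^{10}BS}\ge\frac1{\kappa S}.$$
Finally, group the terms of $J(\kappa p)$ into $p$ consecutive blocks of length $\kappa$. Each term in block $j$ is at least $1/z(\kappa p^2/j)$. Hence $J(\kappa p)\ge\kappa S$. ∎

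A cruder version does not involve $M$. Take $\kappa=\lceil2^{10}B\rceil$ and $S=p/z(\kappa p^2)$. Then $\langle T_{2p}\mathbf 1_\Omega\rangle\le2p/\theta_1=4BS$ directly, and the argument after (SI.3) applies unchanged. At $p=p_\rho$ it gives $\lambda_\rho>1/(\kappa S)\ge s(\kappa p^2)$. The inequality $\lambda_\rho>s(\kappa p^2)$ also holds when $z(\kappa p^2)=0$. Therefore

$$\bar p_\rho=D(\lambda_\rho)\le\lceil2^{10}B\rceil\,p_\rho^2.\tag{SI.4}$$

## SI 2 Upper Bound on the Learning Time

**Lemma 1.** *Let $k(s)$ be the number of eigenvalues of $\mathbf G(p)$ larger than $s>0$. If $n\ge\max\{D(s),1/4\}$ and $p\ge16Bn$, then*
$$\langle k(s)\rangle\le2n\,e^{-p/(16Bn)}.$$

*Proof.* Let $a(x)$ be the vector with entries $\sqrt{\lambda_\gamma/(\lambda_\gamma+s)}\,\phi_\gamma(x)$, and let $\Sigma=\int aa^\top d\mu$. Then $|a(x)|^2\le Bn$, $\Sigma\preceq\mathbf I$ and $\operatorname{Tr}\Sigma\le n$. Put
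$$X_i=\frac{\Sigma-a(x_i)a(x_i)^\top}{4Bn},\qquad Y=\sum_{i\le p}X_i,\qquad\xi=\frac p{8Bn}\ge2.$$

By (F2), there is a space of dimension $k(s)$ whose nonzero elements satisfy
$$\|u\|^2>s\,\mathcal E(u)\ge s\|u\|_{\mathcal H}^2+\frac2p\sum_iu(x_i)^2,$$
where we used $\lambda/s\le n\le p/2$. Write $u=v\cdot a$. Then $|v|^2=\|u\|^2+s\|u\|_{\mathcal H}^2$ and $v^\top\Sigma v=\|u\|^2$, so the displayed inequality gives $v^\top Yv>\xi|v|^2$. Thus $Y$ has at least $k(s)$ eigenvalues above $\xi$.

It suffices to count these eigenvalues for finite coordinate truncations and then use monotone convergence. We use the following inequality for independent symmetric random matrices (Tropp, 2015, Lemma 3.5.1):
$$\Big\langle\operatorname{Tr}\exp\sum_iX_i\Big\rangle\le\operatorname{Tr}\exp\sum_i\log\langle e^{X_i}\rangle.$$
We have $X_i\preceq\mathbf I$ and $\langle X_i\rangle=0$, and $e^x\le1+x+x^2$ for $x\le1$. Hence $\log\langle e^{X_i}\rangle\preceq\langle X_i^2\rangle\preceq\Sigma/(16Bn)$, and
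$$\langle\operatorname{Tr}(e^Y-\mathbf I-Y)\rangle\le\operatorname{Tr}(e^{\xi\Sigma/2}-\mathbf I)\le ne^{\xi/2}.$$
The function $e^x-1-x$ is nonnegative, and it is at least $e^\xi/2$ for $x\ge\xi\ge2$. The claim follows. ∎

Take $s=\lambda_\rho/4$ and $n=4\bar p_\rho$ in the lemma. Once $p>64B\bar p_\rho\log(32\bar p_\rho)$, the probability that $\|\mathbf G\|>\lambda_\rho/4$ is below $1/4$. Since $G_{\rho\rho}\le\lambda_\rho$ always,

$$p_\rho\le1+64B\,\bar p_\rho\log(32\bar p_\rho).\tag{SI.5}$$

*Proof of the upper bound in Proposition 2(a).* Rescale $K$ and $\lambda$ so that $\lambda_\rho=1$. Write $\bar p=\bar p_\rho$ and $p^+=p_\rho^+$.

*Step 1: the effective dimension.* We claim that, for an absolute constant $C_0$,

$$\max\{D(s),1/4\}\le\min\Big\{\bar p,\ \frac{C_0\,p^+}{\log2s}\Big\}\qquad(1\le s\le4\bar p).\tag{SI.6}$$

Since $D(s)\le\bar p$ and $1/2\le\bar p\le p^+$, only the second bound on $D(s)$ for $s\ge2$ needs an argument.

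If $\lambda_\gamma\le\sqrt s$, then $\lambda_\gamma/(\lambda_\gamma+s)\le s^{-1/2}\lambda_\gamma/(\lambda_\gamma+1)$. These eigenvalues and the ridge therefore contribute at most $\bar p/\sqrt s$ to $D(s)$. Let $r<\rho$ be the number of remaining eigenvalues. Either $r\le\sqrt s\le4\bar p/\sqrt s$, or the definition of $p^+$ gives $r\log\sqrt s\le p^+$. Thus $D(s)\le5\bar p/\sqrt s+2p^+/\log s$, which proves (SI.6).

*Step 2: the trace.* Let $p_0=\lceil64BC_0p^+\rceil$. At sample size $p_0$, Lemma 1 and (SI.6) give $\langle k(s)\rangle\le2\bar p\,(2s)^{-4}$ for $1\le s\le4\bar p$. In particular, the event $\Omega=\{\|\mathbf G(p_0)\|\le4\bar p\}$ fails with probability at most $1/256$.

Since $\operatorname{Tr}\mathbf G=\int_0^\infty k(s)\,ds$ and $\mathbf G$ decreases with $p$, for all $p\ge p_0$ we have
$$\big\langle\mathbf 1_\Omega(\lambda+\operatorname{Tr}\mathbf G(p))\big\rangle\le\lambda+\sum_\gamma\min\{\lambda_\gamma,1\}+\int_1^\infty\frac{2\bar p\,ds}{(2s)^4}\le3\bar p.$$
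It follows that $\langle\mathbf 1_\Omega\int\phi_\rho^2\sigma^2d\mu\rangle\le3M\bar p$. In the invariant case this holds because $\Omega$ is an invariant event, so $\langle\mathbf 1_\Omega\sigma^2(x)\rangle$ does not depend on $x$.

*Step 3: the recurrence.* For $p\ge p_0$ let $g_p=\langle\mathbf 1_\Omega G_{\rho\rho}(p)\rangle$. By (F1) and Cauchy–Schwarz,
$$g_p-g_{p+1}=\Big\langle\mathbf 1_\Omega\int\frac{(\mathbf G\phi_\rho)^2}{\sigma^2}\,d\mu\Big\rangle\ge\frac{g_p^2}{3M\bar p}.$$
While $g_p>0$, each step raises $1/g_p$ by at least $1/(3M\bar p)$. After $\lceil12M\bar p\rceil$ steps we have $g_p\le1/4$, and so $\langle G_{\rho\rho}\rangle\le1/4+1/256<1/2$. Hence $p_\rho\le p_0+\lceil12M\bar p\rceil\le Cp^+$. ∎

## SI 3 The Extremal Kernels

Inputs are $x=(\omega,\epsilon)$, where $\omega=(\omega_1,\omega_2,\dots)$ and $\epsilon$ are independent uniform signs. A *level-$m$ cell* is a set obtained by fixing $\omega_1,\dots,\omega_m$.

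Let $w_j$ be the Walsh function $\prod_l\omega_l$, where $l$ runs over the positions of the nonzero binary digits of $j$, counted from $l=1$. Then
$$h_l(\omega,\omega'):=\sum_{2^l\le j<2^{l+1}}w_j(\omega)w_j(\omega')=2^l\,\omega_{l+1}\omega'_{l+1}\,\mathbf 1[\omega,\omega'\text{ share a level-}l\text{ cell}].$$

Let $\nu_1\ge\nu_2\ge\cdots$ be the spectrum with $\lambda_\rho$ removed, so that $\lambda_{j+1}\le\nu_j\le\lambda_j$. Define
$$W=\sum_{j\ge1}\nu_jw_j(\omega)w_j(\omega'),\qquad K^-=W+\lambda_\rho\,\epsilon\epsilon',\qquad K^+=W+\lambda_\rho.$$
Both kernels are stationary and have the prescribed spectrum. The mode $\phi_\rho$ is $\epsilon$ for $K^-$ and the constant function for $K^+$. We again rescale so that $\lambda_\rho=1$.

### SI 3.1 The Early Kernel

Call a level-$m$ cell, $m\ge1$, *useful* if it contains exactly two samples, and these differ both in $\omega_{m+1}$ and in $\epsilon$. A proper subcell of a useful cell contains at most one sample, so useful cells are pairwise disjoint. Let $n_m$ be their number at level $m$.

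To a useful cell with samples $i,i'$, associate the vector $\alpha=e_i-e_{i'}$. It satisfies $(\alpha\cdot y)^2=4$. Let $\mathbf A'$ be $\lambda\mathbf I$ plus the Gram matrix of $\sum_{l\ge0}\lambda_{2^l}h_l$. Then $\mathbf A\preceq\mathbf A'$.

The Gram matrix of $h_l$ annihilates $\alpha$ when $l<m$. By (2),
$$\alpha^\top\mathbf A'\alpha\le2\lambda+4\sum_{l\ge m}2^l\lambda_{2^l}\le8z(2^{m-1}).$$
Vectors from different useful cells, of levels $m$ and $m'$, are $\mathbf A'$-orthogonal. Indeed, their supports are disjoint, $h_l$ annihilates one of them when $l<\max\{m,m'\}$, and $h_l$ vanishes between the two cells otherwise. Hence (F3) gives

$$q\ge\sum_m\frac{n_m}{2z(2^{m-1})}.\tag{SI.7}$$

Let $p=p_\rho^-$, $k=2^{12}$ and $P=kp$. Draw a Poisson number of samples with mean $P$, and consider the levels with $P\le2^m\le2P^2/k$. For these, $n_m$ is binomial with mean
$$2^m\cdot\tfrac18(P2^{-m})^2e^{-P2^{-m}}\ge P^22^{-m}/22.$$
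By Chebyshev's inequality, $n_m\ge P^22^{-m}/44$ at all these levels, except with probability at most $\sum_m88\cdot2^m/P^2\le352/k<1/8$.

For $1\le j\le p$, choose the level $m$ with $kp^2/j\le2^m<2kp^2/j$. It lies in the range above, and $z(2^{m-1})\le z(p^2/j)$. A given level is chosen for at most $2kp^22^{-m}=(2/k)P^22^{-m}$ values of $j$. So, outside the exceptional event, (SI.7) yields
$$q\ge\frac k{176}J(p)\ge4,$$
and $G_{\rho\rho}\le1/5$.

The Poisson number exceeds $8P$ with probability at most $1/8$. Therefore $\langle G_{\rho\rho}(8P)\rangle\le\frac18+\frac18+\frac15<\frac12$, and $p_\rho(K^-)\le2^{15}p_\rho^-$.

### SI 3.2 The Late Kernel

For $K^+$, (F3) says that $1/q$ is the infimum of $\lambda|\alpha|^2+\sum_j\nu_j\hat\alpha_j^2$ subject to $\sum_i\alpha_i=1$, where $\hat\alpha_j=\sum_i\alpha_iw_j(x_i)$.

Let $k_m$ be the number of occupied level-$m$ cells. Parseval's identity and Cauchy–Schwarz give

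$$Q_m:=\sum_{1\le j<2^m}\hat\alpha_j^2=2^m\sum_{\text{cells }U}\Big(\sum_{x_i\in U}\alpha_i\Big)^2-1\ge\frac{2^m}{k_m}-1.\tag{SI.8}$$

We also have $\nu_j\ge\lambda_{2^m}$ for $j<2^m$.

*The term $\bar p_\rho$.* Choose $m_0$ with $2p\le2^{m_0}<4p$. For $m\ge m_0$, (SI.8) gives $Q_m\ge2^{m-1}/p$. Summing by parts,
$$\frac1q\ge\frac\lambda p+\sum_{m\ge m_0}(\lambda_{2^m}-\lambda_{2^{m+1}})\frac{2^{m-1}}p\ge\frac1{4p}\Big(\lambda+\sum_{\gamma\ge4p}\lambda_\gamma\Big)\ge\frac{\bar p_\rho-4p}{4p}.$$
If $p\le\bar p_\rho/8$, then $q\le1$ and $G_{\rho\rho}\ge1/2$ for every training set. Thus $p_\rho>\bar p_\rho/8$.

*The logarithmic term.* Fix $\gamma\le\rho$ and put $r=\min\{\gamma,\lambda_\gamma\}$. If $r<2^{10}$, then $\gamma\log r\le14\bar p_\rho$, and the previous bound suffices.

Otherwise choose $m$ with $\gamma/2<2^m\le\gamma$, and let $p\le\frac18\gamma\log r$. The expected fraction of empty level-$m$ cells is
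$$(1-2^{-m})^p\ge e^{-4p/\gamma}\ge r^{-1/2},$$
so their expected number is at least $\sqrt r/2\ge16$. The events that different cells are empty are negatively correlated, so the variance of this number is at most its mean. With probability at least $3/4$, the empty fraction is therefore at least $1/(2\sqrt r)$.

By (SI.8), $Q_m$ is at least the empty fraction. On that event $1/q\ge\lambda_\gamma/(2\sqrt r)\ge16$. Hence $\langle G_{\rho\rho}\rangle\ge\frac34\cdot\frac{16}{17}>\frac12$, and $p_\rho>\frac18\gamma\log r$.

Together the two bounds give $p_\rho(K^+)\ge cp_\rho^+$. This completes the proof of Proposition 2. ∎

## SI 4 Orders of Learning

*Proof of Proposition 3.* If $\lambda_\gamma\ge\lambda_\rho$, then $\bar p_\gamma\le\bar p_\rho$. Apply (SI.5) to $\gamma$ and (SI.4) to $\rho$ to obtain the square law.

For the example, let $\omega$ be uniform on a hypercube with $N$ points, and let $\epsilon$ be an independent sign. For any $0<\beta<1$, put
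$$K=4N\big(N\mathbf 1[\omega=\omega']-1\big)+1+\beta\,\epsilon\epsilon'.$$
The constant mode $\phi_\gamma$ has eigenvalue $1$, and the mode $\phi_\rho=\epsilon$ has eigenvalue $\beta$. The other $N-1$ modes have eigenvalue $4N$.

If two samples share $\omega$ and differ in $\epsilon$, then $q=\infty$ in (F3), and $G_{\rho\rho}=0$. By the birthday bound, this has probability above $1/2$ for some $p=O(\sqrt N)$.

For $p\le\frac12N\log N$, some value $\omega_0$ is unsampled with probability tending to one, by the coupon collector bound. The function $u=N\mathbf 1[\omega=\omega_0]$ then vanishes on the sample, has mean $1$, and has $\|u\|_{\mathcal H}^2\le5/4$. By (F2), $G_{\gamma\gamma}\ge4/5$ on this event. So $p_\gamma\ge\frac12N\log N$ for large $N$. ∎

*Proof of Proposition 4.* Put $r_j=\max_{i\le j}t_i$ and $a_j=2t_j-r_j$. The hypothesis gives $0\le a_j\le t_j\le r_j$. Inputs consist of $\omega\in\{\pm1\}^{r_m}$ and signs $\epsilon_1,\dots,\epsilon_m$. The distinguished modes are the functions $\epsilon_j$.

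Let $V_j$ be the space of functions
$$g_0(\omega)+\sum_{i\le j}\epsilon_i\,g_i(\omega),\tag{SI.9}$$
where $g_0$ is constant on level-$r_j$ cells, each $g_i$ with $i\ge1$ is constant on level-$a_i$ cells, and $g_j$ has mean zero. Each $V_j$ is spanned by characters of the hypercube, and $V_j+\mathbb R\epsilon_j\subset V_{j+1}$.

For a large number $R$, give $\epsilon_j$ the eigenvalue $R^{-2j}$. Give every other character of $V_m$ the eigenvalue $R^{1-2j}$, where $j$ is the first index for which it lies in $V_j$. This defines a stationary kernel.

Fix a training set, and call $\epsilon_j$ *hidden* if it agrees on the sample with a member of $V_j$. If it is hidden, then $q=O(R^{2j-1})$ in (F3). If it is not, some $\alpha$ annihilates $V_j$ but not $\epsilon_j$, and $q\ge cR^{2j+1}$. So, as $R\to\infty$, the ratio $G_{\rho\rho}/\lambda_\rho$ for the mode $\epsilon_j$ tends to the indicator that $\epsilon_j$ is hidden. By bounded convergence, it suffices to show that this event has probability above $1/2$ at the lower sample size and below $1/2$ at the upper one, and then to take $R$ large.

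Observe that $\epsilon_j$ is hidden exactly when some function of the form (SI.9), now with $g_j$ of nonzero mean, vanishes on the sample.

*Lower bound.* Fix a level-$a_j$ cell $U$ and let $p=2^{t_j-1}$. The expected number of sample pairs in $U$ that share a level-$r_j$ cell is at most $\frac12p^22^{-a_j-r_j}=\frac18$. If there is no such pair, take $g_j=\mathbf 1_U$ and $g_i=0$ for $1\le i<j$, and choose $g_0$ to cancel $\epsilon_jg_j$ at every sample. Thus $\epsilon_j$ is hidden with probability at least $7/8$.

*Upper bound.* Suppose two samples share a level-$r_j$ cell and their signs differ only in $\epsilon_j$. A function of the form (SI.9) that vanishes at both has $g_j=0$ on the level-$a_j$ cell containing them. If every level-$a_j$ cell contains such a pair, then $\epsilon_j$ is not hidden.

Draw a Poisson batch with mean $2^{m+t_j}$. A given level-$r_j$ cell receives two prescribed sign patterns with probability
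$$\big(1-e^{-2^{t_j-r_j}}\big)^2\ge4^{t_j-r_j-1}.$$
A level-$a_j$ cell has $4^{r_j-t_j}$ such subcells, so it contains no suitable pair with probability at most $e^{-1/4}$. After $4(t_j+3)$ independent batches, some level-$a_j$ cell lacks a pair with probability at most $2^{a_j}e^{-t_j-3}<1/8$.

The total number of samples exceeds eight times its mean with probability at most $1/8$. So at $p=2^{m+5}(t_j+3)2^{t_j}$, the mode is hidden with probability at most $1/4$. ∎

## SI 5 ReLU Networks on the Circle

*Proof of Proposition 5.* Direct integration gives the eigenvalues at frequency $k$.

| Kernel | $k$ even | $k=1$ | $k\ge3$ odd |
|---|---|---|---|
| $K_{\rm NTK}$ | $\dfrac{2(k^2+3)}{\pi^2(k^2-1)^2}$ | $1/2$ | $0$ |
| $K_{\rm read}$ | $\dfrac4{\pi^2(k^2-1)^2}$ | $1/4$ | $0$ |

Normalize the teacher to be a linear eigenfunction $\phi$. The lower bound for the NTK follows from $E_g\ge\langle G_{\rho\rho}\rangle^2/\lambda_\rho^2$, Proposition 1 and (4).

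For the upper bounds, write $u=\mathbf G\phi=\ell+g$, with $\ell$ linear and $g$ of period $\pi$. The residual is a constant multiple of $u$, and $\|u\|$ is always bounded by a constant. By (F2), $u$ vanishes on the sample, and

$$\|u\|_{\mathcal H}^2=(\phi,u)\le\|\ell\|,\qquad\|u\|^2\le\|\mathbf G\|\,\|u\|_{\mathcal H}^2.\tag{SI.10}$$

*Close pairs.* Reduce the sample angles modulo $\pi$. The *type* of a point records whether it was shifted. At a reduced point $\vartheta$ we have $g(\vartheta)=\mp\ell(\vartheta)$, according to its type.

Split $[0,\pi)$ into four equal arcs, and split each arc into $2^m$ equal intervals. Fix $0<\delta<1$ and consider all $m$ with $p\le2^m\le p^{2-\delta}$. For a Poisson sample with mean $p/2$, the number of intervals in an arc that contain both types is binomial with mean of order $p^22^{-m}$. An event that is preserved by deleting points is at most twice as likely for $p$ independent samples as for this Poisson sample.

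By Chernoff's bound, the following therefore holds outside an event of probability smaller than any power of $p$. For every arc and every such $m$, at least $cp^22^{-m}$ intervals contain both types. Each of these intervals contains two neighbouring points of opposite type, at distance at most $2^{-m}$.

On one of the four arcs, $\ell$ has constant sign and $|\ell|\ge\|\ell\|$. Between points of opposite type in that arc, $g$ changes by at least $2\|\ell\|$.

*The NTK.* Here $\|u\|_{\mathcal H}^2\ge c\|g'\|^2$. Let $\Delta$ range over the gaps between neighbours of opposite type in the chosen arc. Then
$$\|u\|_{\mathcal H}^2\ge c\|\ell\|^2\sum_\Delta\frac1\Delta\ge\frac c2\|\ell\|^2\sum_m2^m\,\#\{\Delta\le2^{-m}\}\ge c'\|\ell\|^2p^2\log p.$$
By (SI.10), $\|\ell\|\le C/(p^2\log p)$. It remains to show that $\|g\|\le C\|\ell\|$.

Let $g_0$ be the $\pi$-periodic piecewise linear interpolant of $g$ at the reduced points, so that $\|g_0\|\le\sqrt2\|\ell\|$. The difference $e=g-g_0$ lies in $\mathcal H$, vanishes on the sample, and is orthogonal to the linear modes. Hence $(g,e)_{\mathcal H}=(u,e)_{\mathcal H}=(\phi,e)=0$ by (F2).

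The reciprocal eigenvalues at even $k$ are $\frac{\pi^2}2k^2+O(1)$, and $(g_0',e')=0$. Therefore
$$c\|e\|^2\le\|e\|_{\mathcal H}^2=-(g_0,e)_{\mathcal H}\le C\|g_0\|\,\|e\|.$$
This gives $\|g\|\le C\|\ell\|$, and so $E_g\le Cp^{-4}(\log p)^{-2}$.

*The readout kernel.* Here $\|g''\|\le C\|u\|_{\mathcal H}$. By Lemma 1, $\|\mathbf G\|\le p^{-4+\delta}$ outside an event of probability smaller than any power of $p$. Since $g$ is periodic, the elementary interpolation inequalities and (SI.10) give
$$\|g'\|_\infty^2\le C\|g'\|\,\|g''\|\le C\|g\|^{1/2}\|g''\|^{3/2}\le C\|\mathbf G\|^{1/4}\|u\|_{\mathcal H}^2.$$

The chosen arc contains a pair of opposite type at distance at most $2p^{-2+\delta}$. Hence $\|\ell\|\le p^{-2+\delta}\|g'\|_\infty$, and so
$$\|\ell\|^2\le Cp^{-5+3\delta}\|u\|_{\mathcal H}^2.$$
The first part of (SI.10) now gives $\|u\|_{\mathcal H}^2\le Cp^{-5+3\delta}$, and the second gives $\|u\|^2\le Cp^{-9+4\delta}$. Since $\delta$ is arbitrary, $E_g\le p^{-9+o(1)}$. ∎
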